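# A Model of One's Own: Envy-Free Learning of Pairwise Choices with Abstention Is Equivalent to Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When can a personalization method guarantee that no user prefers the model fitted to someone else's feedback? Shen et al. (2026) observe this property for Bayesian Pairwise Merging on six pairs of simulated personas. We characterize when it can hold for all pairs. In our setting, a persona is any distribution over a countable set of labeled comparisons, a personalized model selects one of two candidate outputs, and utilities are averaged over the feedback draw. The answer depends on the Littlestone dimension $d$ of the library with which the method must compete. If $d$ is finite, there is an exactly envy-free learner with regret $\varepsilon$ that reads $\mathrm{poly}(d/\varepsilon)$ comparisons in expectation. Its selectors are randomized, may lie outside the library, and abstain with probability at most $\varepsilon$. With a sufficiently large fixed budget $n$, envy can be made at most $\exp(-n^{1/13})$. If $d$ is infinite, every learner with regret at most $1/4$ and expected budget $n$ leaves envy above $1/(64n)$. This already happens for linear weights over two rewards on an infinite pool of pairs. The construction also gives an improper differentially private learner that needs $\widetilde O(d^2)$ examples at fixed accuracy and privacy parameters. All bounds concern feedback rather than computation.

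## 1 Introduction

A personalized model should suit its user at least as well as the models built for other users. Shen et al. (2026) use this test to evaluate Bayesian Pairwise Merging (BPM), which infers reward weights from pairwise choices and merges experts accordingly. Two personas judge both fitted models, and each should favor its own. Passing the test separates personalization from a general gain in quality. It also means that no user benefits from imitating another user's feedback. In the fairness literature, the property is called *envy-freeness*.

Accuracy does not settle the matter. A method with regret $\varepsilon$ may give a user a model that is $\varepsilon$ worse for them than another user's model. Posterior consistency, which Shen et al. prove, concerns only the limit of unlimited feedback. We ask *which libraries can be personalized from limited feedback without any envy*.

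For models that select between two outputs and may abstain, they are exactly the libraries that can be learned online against an adversary. This is so even though all feedback in our problem is independent and identically distributed.

We make three contributions.

1. **Online learnability suffices for exact envy-freeness.** For every library of finite Littlestone dimension $d$, we construct an envy-free learner with regret $\varepsilon$ and expected feedback polynomial in $d/\varepsilon$. It uses randomized selectors that rarely abstain, and it assumes no choice model (Theorem 1a). For $K$ models and two fallback options, $O(\varepsilon^{-2}\log^2K)$ comparisons suffice in expectation (Theorem 2).

2. **Online learnability is necessary.** A learner with regret at most $1/4$ and expected budget $n\le d/16$ leaves envy above $1/(64n)$ (Theorem 1b). For fixed budgets, this extends to Bradley–Terry personas with two rewards, provided that personas can differ in which pairs they judge and the pool is rich enough (Corollary 2).

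3. **The construction improves private learning.** Its main lemma enlarges a library and adds small bonuses so that every persona has few near-optimal choices. At fixed accuracy and privacy parameters, this gives an improper private learner with $\widetilde O(d^2)$ examples. The best earlier bound we know is $\widetilde O(d^5)$ (Corollary 3).

## 2 Related Work

**Preference guarantees in personalization.** Zafar et al. (2017), Ustun et al. (2019) and Suriyakumar et al. (2023) ask that each group prefer its own classifier. We use the same criterion, averaged over the training sample. Balcan et al. (2019) study an individual version. Generalization guarantees in this literature come from uniform convergence, so they leave a sampling error or need a gap between models. Recent theory for multi-objective personalization bounds regret (Cao et al., 2026; Zhang et al., 2026). We know of no earlier characterization of when envy can be removed.

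**Exact incentives from samples.** Dughmi et al. (2017) use Bernoulli factories and implicit payments to implement an entropy-regularized choice exactly, with a number of samples polynomial in the number of options. Theorem 2 follows their plan in a setting where one record scores every option, and uses a new sampler. Abstention replaces payments, as in money burning (Hartline and Roughgarden, 2008). Theorem 1 draws on exact simulation of smooth functions (Nacu and Peres, 2005; Holtz et al., 2011), Taylor debiasing (Nemirovski, 2000) and randomized telescoping (Rhee and Glynn, 2015).

**Littlestone dimension and stability.** This dimension characterizes online learning (Littlestone, 1988; Ben-David et al., 2009) and approximately private learning (Alon et al., 2019; Bun et al., 2020). Private learning is known to be possible with $\widetilde O(d^6)$ examples (Ghazi et al., 2021) and with $\widetilde O(d^5)$ examples (Lyu, 2025). Our Lemma 1 combines the good-set argument of Malliaris and Shelah (2014) with a rank related to the irreducibility of Ghazi et al. Our lower bound adapts the be-the-leader argument of Kalai and Vempala (2005).

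## 3 Envy-Free Personalization

### 3.1 Problem Formulation

**Personas and selectors.** Let $\mathcal X$ be a countable set of *pairs*, each an input with two candidate outputs. A *record* $\omega=(x,z)\in\Omega=\mathcal X\times\{\pm1\}$ states which output was preferred. A *persona* is a distribution $P$ on $\Omega$. Personas may therefore differ both in their choices and in the pairs they judge. The latter also occurs in BPM, where undecided comparisons are removed separately for each persona.

A *selector* is a function $a:\Omega\to[0,1]$ with $a(x,+1)+a(x,-1)\le1$. On pair $x$, it serves output $z$ with probability $a(x,z)$ and abstains with the remaining probability. Its utility $\langle P,a\rangle=\mathbb E_{\omega\sim P}\,a(\omega)$ is the probability of serving the preferred output. For two selectors that never abstain, the utility difference equals the head-to-head probability of a win minus that of a loss.

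We identify $h:\mathcal X\to\{\pm1\}$ with the selector $\mathbf 1\{h(x)=z\}$. A *library* $\mathcal H$ is a nonempty set of such functions, and $\mathrm{OPT}(P)=\sup_{h\in\mathcal H}\langle P,h\rangle$.

**Learners.** A learner reads independent records from $P$, may randomize, stops almost surely, and returns a selector. Write $\bar a(P)$ for the mean of that selector, and define
$$
\mathrm{Regret}(P)=\mathrm{OPT}(P)-\langle P,\bar a(P)\rangle,\qquad
\mathrm{Envy}(P,P')=\langle P,\bar a(P')-\bar a(P)\rangle .
$$
The learner is *envy-free* if $\mathrm{Envy}(P,P')\le0$ for all $P,P'$. It has *expected budget* $n$ if it reads at most $n$ records on average, and *fixed budget* $n$ if it never reads more. Unless stated otherwise, bounds hold for every persona. A persona is *noiseless* if it has finite support and $\langle P,h\rangle=1$ for some $h\in\mathcal H$.

**Littlestone dimension.** Consider a complete binary tree with internal nodes labeled by pairs and outgoing edges labeled $\pm1$. A class *shatters* the tree if each root-to-leaf path agrees with some member. The dimension $\mathrm{Ldim}$ is the supremum of the depths of shattered trees, with $\mathrm{Ldim}(\emptyset)=-1$. It is at least the VC dimension. Joining two trees gives the *splitting rule*: if the subclasses with $h(x)=+1$ and $h(x)=-1$ both have dimension at least $j$, then the class has dimension at least $j+1$.

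### 3.2 A Ranked Library

Fix an integer $d\ge\max\{1,\mathrm{Ldim}(\mathcal H)\}$ and $\varepsilon\in(0,1)$. Put
$$
\gamma=\frac{\varepsilon}{16d},\qquad N=4(d+1)(4/\gamma)^d .
$$
For $f:\mathcal X\to\{\pm1\}$ and $E\subseteq\mathcal X$, let $\mathcal H[f,E]$ consist of the members of $\mathcal H$ that agree with $f$ on $E$. For $0\le j\le d$, define
$$
\mathcal F_j=\{f:\ \mathrm{Ldim}(\mathcal H[f,E])\ge j\ \text{ whenever }|E|\le d+1-j\}.
$$
Then $\mathcal H\subseteq\mathcal F_0$. Each index $i=(f,j)$ with $f\in\mathcal F_j$ receives a bonus for its rank:
$$
g_i=f+j\gamma,\qquad p_i(P)=\langle P,g_i\rangle,\qquad p^*(P)=\sup_i p_i(P)\ge \mathrm{OPT}(P).
$$
Here $f$ is read as a selector, so $0\le g_i\le2$. Call $i$ a *contender* for $P$ if $p_i(P)\ge p^*(P)-\gamma/2$.

**Lemma 1 (Few contenders).** *Each $\mathcal F_j$ has Littlestone dimension at most $d$, and every persona has at most $N$ contenders.*

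The original library may contain infinitely many near-optimal members. The lemma holds because any large group of them is beaten by a majority vote of higher rank (Appendix A.1).

### 3.3 A Shared Menu

Fix an integer $k\ge\max\{12,\log_2N\}$ and put $s=\gamma/4$. Define $c(P)\in[p^*(P)-s,\,p^*(P))$ by
$$
\sum_i u_i(P)^k=1,\qquad u_i(P)=\frac{(p_i(P)-c(P))_+}{s}. \tag{1}
$$
On this interval only contenders contribute. The sum decreases continuously and strictly from at least $1$ toward $0$, so the solution is unique. The *menu item* of $P$ is the function
$$
v(P)=\frac{\sum_i u_i(P)^{k-1}g_i-s}{\sum_i u_i(P)^{k-1}} \tag{2}
$$
on $\Omega$. The denominator is at least $1$. Hence $v(P)$ is a mixture of selectors that never abstain, plus a constant of absolute value at most $d\gamma$.

Every persona weakly prefers its own item. Indeed, with $u=u(P)$ and $u'=u(P')$, Hölder's inequality gives
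$$
\langle P,v(P')\rangle-c(P)\le \frac{s\left(\sum_i (u_i')^{k-1}u_i-1\right)}{\sum_i (u_i')^{k-1}}\le0,
$$
with equality throughout when $P'=P$. Therefore
$$
\langle P,v(P')\rangle\le\langle P,v(P)\rangle=c(P),\qquad c(P)\ge\mathrm{OPT}(P)-s. \tag{3}
$$

It remains to deliver a fixed increasing affine transform of $v(P)$ with no bias, using only samples from $P$. Appendix A.2 approximates $v$ by polynomials in $P$. Appendix A.3 shows that a uniformly small polynomial has a uniformly small unbiased estimator. Appendix A.4 combines these estimators into a valid selector.

## 4 Results

Throughout, $C$ denotes an absolute constant whose value may change.

### 4.1 The Characterization

**Theorem 1 (Envy dichotomy).** *Let $\mathcal H$ be a library on a countable set of pairs.*

*(a) Suppose $\mathrm{Ldim}(\mathcal H)\le d$ with $1\le d<\infty$, and let $\varepsilon\in(0,1)$. There is an envy-free learner with regret at most $\varepsilon$ and expected budget $(Cd/\varepsilon)^C$. For every $n\ge(Cd/\varepsilon)^C$, there is also a learner with fixed budget $n$, regret at most $\varepsilon$, and envy at most $\exp(-n^{1/13})$. Both return selectors that abstain with probability at most $\varepsilon$ on every pair.*

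*(b) Let $n$ be a positive integer with $\mathrm{Ldim}(\mathcal H)\ge16n$. Suppose a learner has expected budget $n$ and regret at most $1/4$ on noiseless personas. Then two noiseless personas satisfy $\mathrm{Envy}(P,P')>1/(64n)$.*

The proofs are in Appendices A.4 and A.5. Together, the two parts give the following equivalence.

**Corollary 1.** *For a library on a countable set of pairs, with abstention allowed, the following are equivalent.*

1. *The library has finite Littlestone dimension, that is, it is online learnable.*
2. *For every $\varepsilon>0$, some envy-free learner has regret at most $\varepsilon$ and a finite expected budget.*
3. *For all large $n$, there are learners with fixed budget $n$, regret at most $1/4$, and worst-case envy $o(1/n)$.*

The order $1/n$ in part (b) is optimal for noiseless personas when the VC dimension is finite. Their envy is at most their regret, which can be made $O(1/n)$ (Haussler et al., 1994). For such libraries with infinite Littlestone dimension, accepting constant regret therefore does not reduce the order of worst-case envy.

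### 4.2 Finite Libraries and Reward Weights

For finite libraries, a Gibbs posterior gives a much smaller budget. It also allows any bounded score in place of agreement with the persona's choice.

**Theorem 2 (Finite libraries).** *Suppose $K\ge2$ models have known scores $g_h:\Omega\to[0,1]$ and utilities $\langle P,g_h\rangle$. Suppose two further options have constant scores $1/2$ and $0$. For $\varepsilon\in(0,1)$, there is an envy-free learner that returns one of these $K+2$ options, has regret at most $\varepsilon$ against the best model, and has expected budget $C\varepsilon^{-2}\log^2K$.*

For selectors, the two further options are a fair coin and abstention. The proof is in Appendix A.6.

Now let $\boldsymbol\phi(x)\in[-1,1]^L$ be the normalized reward contrast used by BPM. Let $\mathcal H_L$ contain the selectors $\operatorname{sign}(\mathbf w^\top\boldsymbol\phi(x))$ for $\mathbf w$ in the simplex, with $\operatorname{sign}(0)=+1$. A *Bradley–Terry persona* has any distribution over pairs and chooses $+1$ with log-odds $\mathbf w^\top\boldsymbol\phi(x)/\tau$, for some such $\mathbf w$ and $\tau>0$.

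**Corollary 2 (Reward weights).** *Consider the library $\mathcal H_L$ with $L\ge2$.*

*(a) Suppose the contrasts include $(1,-t,0,\dots,0)$ for at least $2^{16n}-1$ values of $t\in(0,1)$. Every learner with fixed budget $n$ and regret at most $1/4$ on Bradley–Terry personas leaves envy above $1/(64n)$ between two of them.*

*(b) If $|\mathcal X|=Q<\infty$, there is an envy-free learner with regret at most $\varepsilon$ and expected budget $C\varepsilon^{-2}L^2\log^2(Q+1)$.*

*Proof.* For (a), restrict to $2^{16n}-1$ of these pairs. Varying $w_1/w_2$ realizes every threshold in $t$ without ties, and binary search gives a shattered tree of depth $16n$. Each noiseless persona on these pairs is a limit of Bradley–Terry personas as $\tau\to0$. With a fixed budget, $\bar a(P)$ is continuous in $P$. The regret bound thus passes to noiseless personas, and the strict inequality of Theorem 1(b) passes back to small $\tau$.

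For (b), the VC dimension is at most $L$, so Sauer's lemma gives $|\mathcal H_L|\le(Q+1)^L$. Apply Theorem 2. ∎

## 5 Analysis

**Abstention cannot be removed.** Suppose two members of $\mathcal H$ disagree on a pair $x$. Let $P_t$ always judge $x$ and choose $+1$ with probability $t$. Consider an envy-free learner with expected budget $n$ that never abstains, and put $A(t)=\bar a(P_t)(x,+1)$. Envy-freeness forces $A(t)=\sup A$ for $t>1/2$ and $A(t)=\inf A$ for $t<1/2$. Coupling the records gives $|A(t)-A(t')|\le n|t-t'|$. Thus $A$ is constant, and the regret is at least $1/2$ for $P_0$ or $P_1$.

**Preference following and stability have the same boundary.** Shen et al. report preference following and coefficient stability as separate properties. For a learner that returns a mixture of classifiers, the $\ell_1$ distance between its coefficients on two samples is twice a total variation distance. On countable domains with noiseless labels, learning with this kind of stability is also characterized by finite Littlestone dimension (Kalavasis et al., 2023). By Corollary 1, the two properties are attainable for the same libraries.

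Lemma 1 also gives a quantitative result for differential privacy, proved in Appendix A.7.

**Corollary 3 (Private learning).** *Let $\mathrm{Ldim}(\mathcal H)\le d$ with $d\ge1$, on a countable domain, and let $\varepsilon,\varepsilon_{\rm p},\delta\in(0,1)$. There is an $(\varepsilon_{\rm p},\delta)$-differentially private learner with regret at most $\varepsilon$ and fixed budget*
$$
C\left(\frac{d\,\bigl(d\log(2d/\varepsilon)+\log(1/\delta)\bigr)}{\varepsilon\,\varepsilon_{\rm p}}+\frac d{\varepsilon^2}\right).
$$
*It returns a function $\mathcal X\to\{\pm1\}$, which need not belong to $\mathcal H$.*

**Scope.** Envy-freeness here is an average over feedback draws and does not hold for each draw. Theorem 1 concerns selection between two outputs. Theorem 2 covers merged generators only when their utility is the mean of a known bounded score of one record. The lower bound uses personas that judge different pairs, and Corollary 2(a) needs a pool exponential in $n$. We make no claim about running time, and the exponents in Theorem 1(a) are large and unoptimized.

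## 6 Conclusion

For selectors that may abstain, the own-model test can be guaranteed for all personas, with small regret and bounded expected feedback, exactly when the library is online learnable. At regret $1/4$, the required feedback is polynomially related to the Littlestone dimension. The optimal polynomial remains open, as does exact envy-freeness under a fixed budget.

## References

- N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. *STOC*, 2019.
- M.-F. Balcan, T. Dick, R. Noothigattu, A. Procaccia. Envy-free classification. *NeurIPS*, 2019.
- S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.
- M. Bun, R. Livni, S. Moran. An equivalence between private classification and online prediction. *FOCS*, 2020.
- L. Cao, M. Shi, N. Shroff. Provably efficient personalized multi-objective bandits with proactive conversational queries. arXiv:2606.08410, 2026.
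- K. Chaudhuri, D. Hsu, S. Song. The large margin mechanism for differentially private maximization. *NeurIPS*, 2014.
- L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- S. Dughmi, J. Hartline, R. Kleinberg, R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. *STOC*, 2017.
- B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. *STOC*, 2021.
- J. Hartline, T. Roughgarden. Optimal mechanism design and money burning. *STOC*, 2008.
- D. Haussler, N. Littlestone, M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 1994.
- O. Holtz, F. Nazarov, Y. Peres. New coins from old, smoothly. *Constructive Approximation*, 2011.
- M. Huber. Nearly optimal Bernoulli factories for linear functions. *Combinatorics, Probability and Computing*, 2016.
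- A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 2005.
- A. Kalavasis, A. Karbasi, S. Moran, G. Velegkas. Statistical indistinguishability of learning algorithms. *ICML*, 2023.
- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- X. Lyu. Private learning of Littlestone classes, revisited. Preprint, 2025.
- M. Malliaris, S. Shelah. Regularity lemmas for stable graphs. *Transactions of the AMS*, 2014.
- F. McSherry, K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
- Ş. Nacu, Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 2005.
- A. Nemirovski. Topics in non-parametric statistics. Saint-Flour lectures, Springer, 2000.
- C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.
- Y. Shen, T. Wu, S. Yan, G. Haffari. The missing coefficients: Bayesian pairwise merging for model personalization. arXiv:2609.39055, 2026.
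- V. Suriyakumar, M. Ghassemi, B. Ustun. When personalization harms performance. *ICML*, 2023.
- B. Ustun, Y. Liu, D. Parkes. Fairness without harm: Decoupled classifiers with preference guarantees. *ICML*, 2019.
- M. Zafar, I. Valera, M. Gomez Rodriguez, K. Gummadi, A. Weller. From parity to preference-based notions of fairness in classification. *NeurIPS*, 2017.
- R. Zhang, C. De Sa. Poisson-minibatching for Gibbs sampling with convergence rate guarantees. *NeurIPS*, 2019.
- Z.-Y. Zhang, J. Huang, G. Niu, T. Ishida, M. Sugiyama. Sample-efficient personalization of large language model alignment with multidimensional user preference data. arXiv:2611.22210, 2026.

## Appendix A: Method Details and Derivations

### A.1 Counting Contenders

*Proof of Lemma 1.*

*Dimension.* Suppose $\mathcal F_j$ shatters a tree of depth $d+1-j$. By definition of $\mathcal F_j$, the members of $\mathcal H$ that agree with any one path shatter a tree of depth $j$. Attaching these trees at the leaves gives $\mathrm{Ldim}(\mathcal H)\ge d+1$, a contradiction. Hence $\mathrm{Ldim}(\mathcal F_j)\le d-j$.

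*A nearly unanimous subset.* Suppose $P$ has more than $N$ contenders. For some $j$, there is then a finite set $A\subseteq\mathcal F_j$ of contenders of rank $j$ with $|A|\ge4(4/\gamma)^d$.

Whenever some pair splits $A$ into two parts that each hold at least a $\gamma/4$ fraction, replace $A$ by a part of strictly smaller Littlestone dimension. The splitting rule provides such a part, and this can happen at most $d$ times. At the end, $|A|\ge4$, and on each pair fewer than a $\gamma/4$ fraction of $A$ disagree with the majority. Let $f$ be the majority vote.

*The majority has higher rank.* Let $|E|\le d-j$. At most a fraction $d\gamma/4\le1/4$ of $A$ disagrees with $f$ somewhere on $E$. So two distinct members $f',f''\in A$ agree with $f$ on $E$. Choose $x$ with $f'(x)\ne f''(x)$.

Since $|E\cup\{x\}|\le d+1-j$, both $\mathcal H[f',E\cup\{x\}]$ and $\mathcal H[f'',E\cup\{x\}]$ have dimension at least $j$. The splitting rule gives $\mathrm{Ldim}(\mathcal H[f,E])\ge j+1$. Taking $E=\emptyset$ shows that $j+1\le d$, and therefore $f\in\mathcal F_{j+1}$.

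*Contradiction.* As a selector, $f$ is uniformly within $\gamma/4$ of the average of $A$. Thus
$$
p_{(f,j+1)}(P)\ge p^*(P)-\gamma/2-\gamma/4+\gamma>p^*(P),
$$
which is impossible. ∎

Write $\|P-P'\|_{\mathcal F}=\sup_i|p_i(P)-p_i(P')|$, in which the bonuses cancel. Let $\widehat P_m$ be the empirical distribution of $m$ records. For a class of VC dimension at most $d$, the largest deviation of an empirical mean has expectation at most $C\sqrt{d/m}$. It exceeds its expectation by $t$ with probability at most $e^{-2mt^2}$ (Devroye and Lugosi, 2001). A union bound over the $d+1$ ranks and integration of the tail give
$$
\bigl(\mathbb E\|\widehat P_m-P\|_{\mathcal F}^r\bigr)^{1/r}\le C\sqrt{(d+r)/m}\qquad(r\ge1). \tag{4}
$$

### A.2 Smoothness of the Menu

**Lemma 2 (Taylor approximation).** *For every persona $P_0$ and integer $1\le r\le k-2$, there is a polynomial $T^r_{P_0}(P)$ of degree less than $r$, in at most $N$ of the differences $p_i(P)-p_i(P_0)$, such that for every $P$,*
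$$
\|v(P)-T^r_{P_0}(P)\|_\infty\le13\left(\frac{100k}{s}\|P-P_0\|_{\mathcal F}\right)^r .
$$
*Its coefficients are functions on $\Omega$, bounded uniformly in $P_0$, and $T^1_{P_0}=v(P_0)$.*

*Proof.* Let $I$ be the set of contenders for $P_0$. For $p\in\mathbb R^I$, define $c(p)$, $u(p)$ and $V(p)$ by (1) and (2), with all sums restricted to $I$. Fix a record and regard $V$ as a scalar function. By the implicit function theorem, $V$ is of class $C^{k-2}$ on $\mathbb R^I$.

*A holomorphic extension.* Fix $p$ and let $A=\{i:u_i(p)>0\}$. The terms outside $A$ vanish at $p$ together with all derivatives of order at most $k-2$. Up to that order, the derivatives of $c$ and $V$ at $p$ are therefore unchanged if we keep only $A$ and drop the positive parts.

Put $\rho=1/(100k)$ and $S=\sum_Au_i^{k-1}\ge1$. Since $N^{1/k}\le2$, the inequalities of Minkowski and Hölder give
$$
\sum_{i\in A}(u_i+3\rho)^\ell\le4(1+6\rho)^k<5,\qquad \ell\in\{k-2,k-1\}. \tag{5}
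$$
Move $p$ to $p+s\xi$ and $c$ to $c+s\zeta$, where $\xi$ and $\zeta$ are complex and $\|\xi\|_\infty\le\rho$. Equation (1) becomes
$$
R(\xi,\zeta):=\sum_{i\in A}(u_i+\xi_i-\zeta)^k-1=0 .
$$
On the circle $|\zeta|=2\rho$, a second-order expansion and (5) give
$$
|R(\xi,\zeta)+kS\zeta|\le kS\rho+\tfrac52k^2(3\rho)^2<2kS\rho=|kS\zeta| .
$$
By Rouché's theorem, there is exactly one root inside the circle. It is simple, so it depends holomorphically on $\xi$, and it equals $0$ at $\xi=0$.

At this root, (5) shows that the denominator of (2) differs from $S$ by at most $15k\rho=0.15$. The numerator has modulus at most $11$. The extension of $V$ is thus bounded by $13$. Cauchy's estimates bound its Taylor coefficients uniformly and give, for every $p,w\in\mathbb R^I$,
$$
|\partial_w^jV(p)|\le13\,j!\,\bigl(100k\|w\|_\infty/s\bigr)^j,\qquad j\le k-2. \tag{6}
$$

*The remainder.* Let $T^r_{P_0}$ be the Taylor polynomial of $V$ of degree $r-1$ at the scores of $P_0$. Put $b=100k\|P-P_0\|_{\mathcal F}/s$.

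If $\|P-P_0\|_{\mathcal F}\le s/2$, every $i$ with $u_i(P)>0$ has $p_i(P_0)\ge p^*(P_0)-2s$ and so lies in $I$. Then $v(P)$ equals $V$ at the scores of $P$, and Taylor's theorem with (6) gives the claim.

Otherwise $b\ge2$. In that case (6) and $\|v(P)\|_\infty\le2$ bound the error by $2+13\sum_{j<r}b^j\le13b^r$. ∎

Call $G$ a *polynomial of degree $n$ in the persona* if $G(P)=\mathbb E\,\psi(\omega_1,\dots,\omega_n)$ for a bounded kernel $\psi$ and independent records from $P$. The values may be scalars or functions on $\Omega$.

For $m\ge k$, define $G_m^r(P)=\mathbb E\,T^r_{\widehat P_m}(P)$. Each factor of a monomial can be estimated without bias from one fresh record, so $G^r_m$ is a polynomial of degree $2m$ in the persona. Lemma 2, (4) and $d\le k$ give
$$
\sup_P\|G_m^r(P)-v(P)\|_\infty\le(B/m)^{r/2},\qquad B=Ck^3/s^2. \tag{7}
$$

### A.3 Bounded Unbiased Estimators

A polynomial can be small even though its kernel is large. The next lemma removes this gap, at a cost that does not depend on the size of $\Omega$.

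**Lemma 3 (Small polynomials have small estimators).** *Let $G$ be a polynomial of degree $n$ in the persona, with $\|G(P)\|_\infty\le\delta$ for every $P$. Then $G$ has an unbiased estimator that uses $M=n^4$ records and always has norm at most $12\delta$.*

*Proof.* Average the kernel over all ordered $n$-tuples of distinct sample positions. This estimator is unbiased. To bound it, fix the sample $\omega_1,\dots,\omega_M$ and one output coordinate.

For $\mathbf i\in\{1,\dots,M\}^n$, let $\nu_\ell(\mathbf i)$ count the positions $\ell'<\ell$ with $i_{\ell'}=i_\ell$. Define
$$
F(t)=\sum_{\mathbf i}\psi(\omega_{i_1},\dots,\omega_{i_n})\prod_{\ell=1}^n\Bigl(\frac1M+t\,\nu_\ell(\mathbf i)\Bigr),\qquad
D(t)=\prod_{\ell=1}^n\bigl(1+t(\ell-1)\bigr).
$$
For $t>0$, the Dirichlet moment formula shows that $F(t)/D(t)$ is the mean of $G$ at a random persona. That persona weights the $M$ records by a symmetric Dirichlet vector with parameter $1/(tM)$. Hence $|F(t)|\le\delta D(t)\le e\delta$ on $[0,2/n^2]$.

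At $t=-1/M$, tuples with a repeated index have weight zero, and $F(t)/D(t)$ is exactly our estimator.

A polynomial of degree at most $n$ that is bounded by $1$ on $[-1,1]$ is bounded by $\cosh(n\operatorname{arccosh}|x|)$ outside that interval. Rescaling $[0,2/n^2]$ to $[-1,1]$ sends $-1/M$ to $-(1+n^{-2})$. Since $\operatorname{arccosh}(1+n^{-2})\le\sqrt2/n$, we obtain
$$
|F(-1/M)|\le e\cosh(\sqrt2)\,\delta\le6\delta .
$$
Finally, $D(-1/M)\ge1-n^2/(2M)\ge1/2$. ∎

### A.4 Proof of Theorem 1(a)

*A telescoping series.* Put $r=k-2\ge10$, $\theta=\varepsilon/800$ and $m_0=\lceil B/\theta^2\rceil$. Let $G_{-1}=G^1_{m_0}$, which is the mean of $v(\widehat P_{m_0})$. For $j\ge0$, let $G_j=G^r_{2^jm_0}$ and $\pi_j=2^{-jr/2}$. By (7),
$$
\|G_{-1}-v\|_\infty\le\theta,\qquad \|G_j-v\|_\infty\le\theta^r\pi_j .
$$
Since $(\sqrt2\,\theta)^r\le\theta$, it follows that $\|G_j-G_{j-1}\|_\infty\le2\theta\pi_j$ for all $j\ge0$.

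Lemma 3 gives an unbiased estimator $U_j$ of $G_j-G_{j-1}$ with $\|U_j\|_\infty\le24\theta\pi_j$. It uses $M_j=16^j(2m_0)^4$ records.

*The learner.* Draw $J=j$ with probability $\pi_j$ for each $j\ge1$, and set $J=0$ otherwise. Read $M_J$ records and form
$$
Y=v(\widehat P_{m_0})+U_0+\mathbf 1\{J\ge1\}\,U_J/\pi_J ,
$$
where each term uses the initial records that it needs. The series telescopes, so $\mathbb E\,Y=v(P)$. With $\kappa=\varepsilon/8$, return
$$
a=\frac{Y+\kappa}{1+4\kappa}.
$$

*Validity.* The function $Y$ is always within $d\gamma+48\theta\le\kappa$ of a selector that never abstains. Thus $a\ge0$, and $a(x,+1)+a(x,-1)$ lies in $[1/(1+4\kappa),1]$. So $a$ is a selector that abstains with probability at most $\varepsilon/2$.

*Envy and regret.* We have $\bar a(P)=(v(P)+\kappa)/(1+4\kappa)$. By (3), the learner is envy-free. Since $s\le\kappa$, its utility is at least $\mathrm{OPT}(P)/(1+4\kappa)\ge\mathrm{OPT}(P)-\varepsilon/2$.

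*Expected budget.* Since $\pi_j\le32^{-j}$, we have $\mathbb E\,M_J\le2M_0\le Ck^{12}d^8\varepsilon^{-16}$. The smallest admissible $k$ is $O(d\log(2d/\varepsilon))$, which proves the first claim.

*Fixed budget.* Take $k=\lceil n^{1/13}\rceil$ and always use $J=0$. For $n\ge(Cd/\varepsilon)^C$, this $k$ is admissible and $M_0\le n$. Now $\mathbb E\,Y=G_0(P)$ is uniformly within $\theta^{k-2}$ of $v(P)$. The regret is therefore at most $\varepsilon$, and the envy is at most $2\theta^{k-2}\le e^{-k}$. ∎

### A.5 Proof of Theorem 1(b)

Put $T=16n$ and take a shattered tree of depth $T$. Follow a uniformly random path, with records $\omega_t=(x_t,z_t)$. Let $P_t$ be uniform on $\omega_1,\dots,\omega_t$. These personas are noiseless, and only finitely many can occur. Let $\eta\ge0$ be the largest envy among them.

*Envy limits the gain on earlier records.* Write $a_t=\bar a(P_t)$ and $V_t=\sum_{i\le t}a_t(\omega_i)$, with $V_0=0$. Comparing $a_t$ with $a_{t-1}$ under $P_{t-1}$ gives
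$$
V_t\le V_{t-1}+(t-1)\eta+a_t(\omega_t). \tag{8}
$$

*The newest record is rarely seen.* Condition on $z_1,\dots,z_{t-1}$, which determines $x_t$. Let $a_t^\pm$ be the mean selectors for the two values of $z_t$. Run the learner on both personas with the same sampled indices and the same internal randomness.

The runs coincide unless index $t$ is drawn. By Wald's identity, this has probability at most $\min\{1,n/t\}$. Since $a_t^-(x_t,+1)+a_t^-(x_t,-1)\le1$, the conditional mean of $a_t(\omega_t)$ is
$$
\tfrac12\bigl(a_t^+(x_t,+1)+a_t^-(x_t,-1)\bigr)\le\tfrac12+\tfrac12\min\{1,n/t\}.
$$

*Summation.* The regret assumption gives $V_T\ge3T/4$. Summing (8) and taking expectations yields
$$
\frac{3T}4\le\frac T2+\frac n2(1+\ln16)+\frac{\eta T^2}2<\frac{5T}8+\frac{\eta T^2}2 .
$$
Hence $\eta>1/(4T)=1/(64n)$. ∎

### A.6 Proof of Theorem 2

Write $p_h=\langle P,g_h\rangle$, and let $\mu_\beta(h)\propto e^{\beta p_h}$. The following sampler starts from the Poisson product identity that is also used in minibatch Gibbs sampling (Zhang and De Sa, 2019).

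**Lemma 4 (Exact Gibbs sampling).** *For every $\beta\ge0$, an exact draw from $\mu_\beta$ can be produced from at most $C\max\{1,\beta^2\}$ records in expectation, independently of $K$.*

*Proof.* Put $m=\max\{1,\beta^2\}$ and $b=\beta/m$, so that $b\le1$ and $mb^2\le1$. For a sample $S$, define
$$
\Lambda_h(S)=\prod_{\omega\in S}(1+b\,g_h(\omega)),\qquad \Lambda(S)=\sum_h\Lambda_h(S).
$$
In one trial, draw $\nu\sim\mathrm{Poisson}(2me^{b^2/2})$ and read a sample $S$ of $\nu$ records. Averaging over a uniformly random subset $I$ of the positions, compute
$$
W_h=e^{-\nu b^2/2}\;\mathbb E_I\frac{\Lambda_h(S_I)}{\Lambda(S_{I^c})}.
$$

Given $S$, the variable $\ln\Lambda(S_I)-\ln\Lambda(S_{I^c})$ has mean zero. Moving one position between $I$ and $I^c$ changes it by at most $2b$. Jensen's inequality and the bounded-differences bound on the moment generating function give
$$
e^{-\nu b^2/2}\le\sum_hW_h\le1.
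$$
We may therefore return $h$ with probability $W_h$, and otherwise start a new trial.

The factor $e^{-\nu b^2/2}$ turns the law of $\nu$ into $\mathrm{Poisson}(2m)$, multiplied by $q=\exp(-2m(e^{b^2/2}-1))\ge e^{-2}$. Under that law, $S_I$ and $S_{I^c}$ are independent Poisson samples of mean size $m$. Hence
$$
\mathbb E\,W_h=q\,e^{\beta p_h}\;\mathbb E\bigl[1/\Lambda(S')\bigr],
$$
where $S'$ is one such sample. The returned model thus has law $\mu_\beta$. Each trial succeeds with probability at least $q$, and Wald's identity gives the budget. ∎

*The target.* Put $\alpha=\varepsilon/24$ and $\beta=(\ln K)/\alpha$. Define
$$
\Phi(P)=\frac1\beta\ln\Bigl(\frac1K\sum_he^{\beta p_h}\Bigr)=\int_0^1\mathbb E_{h\sim\mu_{t\beta}}\,p_h\,dt\ \ge\ \mathrm{OPT}(P)-\alpha .
$$
Let $\bar g(P)=\sum_h\mu_\beta(h)g_h$, and let
$$
\chi(P)=\beta^{-1}\mathrm{KL}(\mu_\beta\|\mathrm{uniform})=\langle P,\bar g(P)\rangle-\Phi(P)\ge0.
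$$
The Gibbs variational principle gives
$$
\langle P,\bar g(P')\rangle-\chi(P')\le\Phi(P),\quad\text{with equality at }P'=P. \tag{9}
$$

*A coin for the penalty.* Draw $t$ uniformly from $[0,1]$, then $h\sim\mu_\beta$ and $h'\sim\mu_{t\beta}$. Let $Y\in[-1,1]$ be the average of $g_h-g_{h'}$ on $\lceil\alpha^{-2}\rceil$ fresh records. Then $\mathbb E\,Y=\chi(P)$.

Both $\mathrm{OPT}(P)-p_h$ and $\mathrm{OPT}(P)-p_{h'}$ are nonnegative with mean at most $\alpha$. The sampling error also has mean absolute value at most $\alpha$. Hence $\mathbb E|Y|\le3\alpha$. We can therefore flip coins with biases $\mathbb E\,Y_+\le3\alpha$ and $\mathbb E\,Y_-\le3\alpha$, at an expected cost of $O(\beta^2)$ records each.

Huber (2016) shows that, for a known $A>1$ with $Ap\le1/2$, a coin of bias $Ap$ can be simulated from at most $19A$ flips of a $p$-coin in expectation. Take $A=1/(6\alpha)$. Choose at random between the amplified coin for $Y_+$ and the complement of the amplified coin for $Y_-$. This gives a coin with bias $1/2+\chi(P)/(12\alpha)$, at expected cost $O(\beta^2/\alpha)$.

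*The learner.* With probability $1/(1+24\alpha)$, return $h\sim\mu_\beta$. Otherwise flip the coin above, and return the option with score $0$ on heads and the option with score $1/2$ on tails. The mean score is
$$
\frac{\bar g(P)-\chi(P)+6\alpha}{1+24\alpha}.$$
By (9), this learner is envy-free and has regret at most $24\alpha=\varepsilon$. The coin is needed with probability at most $24\alpha$, so the expected budget is $O(\beta^2)$. ∎

### A.7 Proof of Corollary 3

We restrict the exponential mechanism (McSherry and Talwar, 2007) to near-maximizers, in the spirit of Chaudhuri et al. (2014). Given a sample $S$ of size $n$, write $p_i(S)$ for the scores under its empirical distribution, and put $\lambda=\varepsilon_{\rm p}n/2$. Draw a contender $i=(f,j)$ with probability $e^{\lambda p_i(S)}/Z_S$, where $Z_S$ normalizes over the contenders. Return $f$.

*Accuracy.* The empirical utility of $f$ is at least the best empirical utility in $\mathcal H$ minus $(d+\frac12)\gamma$. By (4), the regret is at most $\varepsilon/8+C\sqrt{d/n}\le\varepsilon$.

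*Privacy.* Let $S$ and $S'$ differ in one record. Every score, and the maximum score, changes by at most $1/n$. A contender for $S$ that is not a contender for $S'$ therefore has score below $p^*(S)-\gamma/2+2/n$. By Lemma 1, such indices have total probability at most
$$
\delta'=N\exp(\varepsilon_{\rm p}-\varepsilon_{\rm p}n\gamma/4),
$$
which is at most $\delta/2$ for the stated budget.

The same bound holds with $S$ and $S'$ exchanged, so $(1-\delta')Z_{S'}\le e^{\lambda/n}Z_S$. Each common contender thus satisfies $(1-\delta')\Pr_S(i)\le e^{\varepsilon_{\rm p}}\Pr_{S'}(i)$. Summing over any set $E$ of outcomes gives $\Pr_S(E)\le e^{\varepsilon_{\rm p}}\Pr_{S'}(E)+2\delta'$. ∎
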